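\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PPoA}{\mathrm{PPoA}}

\title{The Largest Pool Bounds the Price of Anarchy\\ in the $N$-Player Miner's Dilemma Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mining pool can profit by sending miners into a rival pool, where they collect rewards and discard the blocks they find. The resulting game is known as the miner's dilemma. Wang and Chen proved that with two pools its pure price of anarchy ($\PPoA$) is at most $2$, also when a fraction $p<1$ of the infiltrators betray, and they conjectured the same constant for $N$ pools. In this paper, we replace the constant by a function of pool concentration. For any number of pools, we prove that the total infiltrating power in a pure Nash equilibrium never exceeds the power of the largest pool. So if no pool holds more than $1/K$ of the pooled power, for an integer $K\ge2$, the worst $\PPoA$ is exactly $K/(K-1+p)$. If the largest pool holds a share $\alpha\ge 1/2$, we find the exact worst case for each $\alpha$ and $p$. Conversely, with no betrayal and no outside miners, the infiltrating power is at least half the power of the largest pool, and this is tight. These bounds apply to every pure equilibrium; we do not prove that every game has one. Finally, if no pool holds more than a share $\mu$ of the whole system, then in every mixed or coarse correlated equilibrium the expected infiltrating fraction of the pooled power is at most $\mu/(1-\mu)$.
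\end{abstract}

\section{Introduction}

The security of Bitcoin \cite{nakamoto} depends on the amount of computing power spent on finding blocks. A small miner finds blocks very rarely, so most miners work in pools. A pool measures the effort of its members by their partial solutions and divides its income accordingly.

This rule pays a member even if he throws away every full solution. Eyal \cite{eyal} showed that a pool can gain by placing such members in other pools, and he named the resulting game the miner's dilemma. Its inefficiency is measured by the pure price of anarchy ($\PPoA$), the total power of the pools divided by their effective power in the worst pure Nash equilibrium. For two pools, Alkalay-Houlihan and Shah \cite{as} bounded $\PPoA$ by $3$. Wang and Chen \cite{wc} obtained the tight range $(1,2]$ in an extended model, where a fraction $p\in[0,1)$ of the infiltrators betray their own pool. After experiments with three pools, they conjectured the same range for $N$ pools and suggested that decentralization reduces the loss.

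We prove the conjectured bound and quantify the effect of decentralization. Scale the total power of the pools to $1$. Let $\alpha$ be the power of the largest pool and $X$ the total infiltrating power, so that the wasted power is $(1-p)X$. We show that every pure Nash equilibrium, with any number of pools and any amount of outside power, satisfies $X\le F_p(\alpha)$, where
\begin{equation}\label{F}
F_p(\alpha)=
\begin{cases}
\alpha & \text{if } \alpha\le \frac12,\\[2pt]
\max\big\{\sqrt{\alpha(1-\alpha)},\ \xi_p(\alpha)\big\} & \text{if } \alpha\ge\frac12,
\end{cases}
\qquad
\xi_p(\alpha)=\frac{\alpha}{1+\sqrt{1+\frac{p\alpha}{1-\alpha}}}.
\end{equation}
Since $F_p\le 1/2$, the constant $2$ follows. For small pools the bound is much stronger. If no pool holds more than a tenth of the pooled power, for instance, then $\PPoA\le 10/9$.

The two-pool proofs work with explicit formulas for the rewards, which become unmanageable with $N(N-1)$ variables. We use a structural property instead. Each pool has a loss rate, and in equilibrium every attacker infiltrates the rivals of smallest loss rate at least as intensely as it infiltrates on average. All attacks can therefore be charged to a single pool, and we bound the loss rate of that pool.

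Our contributions are the following.
\begin{enumerate}
\item We prove $\PPoA\le 1/(1-(1-p)F_p(\alpha))$ for all $N\ge2$. For each $p$, this is attained at every $\alpha=1/K$ with $K\ge 2$ an integer, and at every $\alpha\ge1/2$. (Theorem \ref{main})
\item We bound $X$ from below in every pure equilibrium. With no betrayal and no outside power, $\alpha/2\le X\le\alpha$, and the lower bound is attained for every $\alpha$. (Theorem \ref{lower})
\item We show that $N$ equal pools with no outside power have exactly one pure equilibrium. (Lemma \ref{symmetric})
\item We prove $\mathbb E[X]\le\mu/(1-\mu)$ for all mixed and coarse correlated equilibria, where $\mu\le\alpha$ is the largest pool's share of the whole system. (Theorem \ref{cce})
\end{enumerate}
The conjecture in \cite{wc} also asserts that every game has a unique pure equilibrium. We do not prove existence or uniqueness in general, and statements about $\PPoA$ refer to games that have a pure equilibrium.

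The paper proceeds as follows. Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} defines the game. Section \ref{sec:structure} derives the structure of equilibria. Sections \ref{sec:one} and \ref{sec:many} treat equilibria with one attacker and with several attackers. Section \ref{sec:ppoa} combines them into the bounds on $\PPoA$, and Section \ref{sec:cce} turns to randomized play.

\section{Related Work}\label{sec:related}

Rosenfeld \cite{rosenfeld} described block withholding by a member of a pool, and Luu et al.\ \cite{luu} showed that it can be profitable. Eyal \cite{eyal} defined the game among any number of pools through a linear system for the rewards. He proved that honest mining by all pools is not an equilibrium, and he found a symmetric equilibrium for identical pools. For $p=0$, the profile in Lemma \ref{symmetric} is his.

Alkalay-Houlihan and Shah \cite{as} introduced the welfare measure used here. For two pools they proved that a pure equilibrium exists, and they established the bound $2$ in special cases. Wang and Chen \cite{wc}, the work closest to ours, added betrayal and proved uniqueness and $\PPoA\le 2/(1+p)$ for two pools. We use their explicit equilibrium to show tightness for $\alpha\ge1/2$. Our upper bounds do not depend on their results.

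Other papers change the payment rule. Chen et al.\ \cite{chen} showed that a suitable bonus for the finder of a block makes honest mining an equilibrium. Doger and Ulukus \cite{du} studied withholding under pay-per-share. We keep the proportional rule. In Section \ref{sec:cce} we add up the inequalities given by fixed deviations, a method for bounding the inefficiency of learning outcomes that was developed by Blum et al.\ \cite{blum} and Roughgarden \cite{rough}.

\section{Model}\label{sec:model}

We use the $N$-pool game of \cite{eyal} with the betrayal parameter of \cite{wc}. There are $N\ge2$ pools with powers $m_i>0$, scaled so that $\sum_i m_i=1$. Pool $1$ is a largest pool, and $\alpha=m_1$. The power outside the pools is $t\ge0$. The whole system has power $m=1+t$, and $\mu=\alpha/m$.

Pool $i$ sends power $x_{ij}\ge0$ into each pool $j\ne i$, and $x_{ii}=0$. Write
\[
a_i=\sum_j x_{ij},\qquad b_i=\sum_j x_{ji},\qquad \beta_i=\frac{b_i}{m_i},\qquad X=\sum_i a_i=\sum_i b_i .
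\]
A strategy is feasible if $a_i\le m_i$. We say that $i$ \emph{attacks} $j$ if $x_{ij}>0$. Pool $i$ is \emph{active} if $a_i>0$ and \emph{passive} otherwise.

\subsection{Betrayal and Rewards}

A fraction $p\in[0,1)$ of the infiltrators submit their full solutions to the pool they have entered. Put $q=1-p$. The effective powers of pool $i$ and of the system are
\[
e_i=m_i-a_i+pb_i,\qquad E=t+\sum_i e_i=m-qX .
\]
Pool $i$ maximizes its average reward $r_i$, which is defined by
\begin{equation}\label{reward}
(m_i+b_i)\,r_i=\frac{e_i}{E}+\sum_j x_{ij}r_j .
\end{equation}
For $N=2$ this is the game of \cite{wc}. If $E=0$, all rewards are $0$. Such a profile is not an equilibrium, because any pool earns a positive reward by becoming passive.

Until Section \ref{sec:cce}, \emph{equilibrium} means pure Nash equilibrium. The effective power of the pools is $1-qX$, so $\PPoA$ is the supremum of $1/(1-qX)$ over all equilibria.

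\subsection{Loss Rates}

Let $A$ be the matrix with $A_{ii}=m_i+b_i$ and $A_{ij}=-x_{ij}$ for $i\neq j$. Its $j$th column sums to $m_j>0$. By the Neumann series, $G=A^{-1}$ exists, is entrywise nonnegative, and has $G_{ii}\ge 1/(m_i+b_i)$.

Define $u=Gb$ and $v=\mathbf 1-u$. Then $(Av)_i=m_i-a_i\ge0$, so $u_i,v_i\in[0,1]$. Moreover, $A(\mathbf 1-qu)=e$. This identity and the sum of the rows of $Au=b$ give
\begin{equation}\label{ru}
r_i=\frac{1-qu_i}{E},\qquad \sum_i m_iu_i=X .
\end{equation}
We call $u_i$ the \emph{loss rate} of pool $i$. Row $i$ of $Au=b$ reads
\begin{equation}\label{balance}
m_iu_i=b_iv_i+\ell_i,\qquad\text{where }\ \ell_i=\sum_j x_{ij}u_j .
\end{equation}
In particular, $v_i\le 1/(1+\beta_i)$, with equality if $i$ is passive.

\section{Structure of Nash Equilibrium}\label{sec:structure}

Put $\kappa_{ij}=1-G_{ij}/G_{ii}$, so that $\kappa_{ii}=0$ and $\kappa_{ij}\le1$. From $GA=I$ we get
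\begin{equation}\label{kappa}
(m_j+b_j)\kappa_{ij}=m_j+\sum_{l\ne i}x_{lj}\kappa_{il}\qquad(j\ne i).
\end{equation}
One can read $\kappa_{ij}$ as the probability that a coin earned by pool $j$ never reaches pool $i$ through a chain of infiltrators. If $\min_j\kappa_{ij}$ were negative, then \eqref{kappa} at a minimizer $j$ would give $m_j\kappa_{ij}\ge m_j$, which is absurd. So $\kappa\ge0$, and \eqref{kappa} yields
\begin{equation}\label{kv}
v_j\le\frac1{1+\beta_j}\le\kappa_{ij}\le1\qquad(j\ne i).
\end{equation}
The middle inequality is an equality if no pool other than $i$ attacks $j$.

For $j\neq i$, define the \emph{effective attack rate} $\sigma_{ij}=1/\kappa_{ij}-1\ge0$. Let $\sigma_i^+$ and $\sigma_i^-$ be its maximum and minimum over $j\ne i$. The \emph{average attack rate} of pool $i$ is $s_i=a_i/(1-m_i)$. The first lemma compares these rates.

\begin{lemma}\label{rates}
The following hold in every strategy profile.

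(a) If $\sigma_{ij}=\sigma_i^+$, then $x_{ij}\ge\sigma_i^+m_j$. If $\sigma_{ij}=\sigma_i^-$, then $x_{ij}\le\sigma_i^-m_j$.

(b) $s_i\le\sigma_i^+$, and $\sigma_i^-(X-m_iu_i)\le\ell_i\le\sigma_i^+(X-m_iu_i)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{rates}]
If $\sigma_{ij}=\sigma_i^+$, then $\kappa_{il}\ge\kappa_{ij}$ for all $l\ne i$. So \eqref{kappa} gives $(m_j+x_{ij})\kappa_{ij}\ge m_j$, which is the first claim of (a). Reversing the inequalities gives the second.

For a vector $f$ and $l\ne i$, put
\[
w_l=(Af)_l+x_{li}f_i=(m_l+b_l)f_l-\sum_{j\ne i}x_{lj}f_j .
\]
Collecting the coefficient of each $f_j$, and using \eqref{kappa} for the first sum, we obtain
\begin{equation}\label{identity}
\sum_{l\ne i}\kappa_{il}w_l=\sum_{j\ne i}m_jf_j,\qquad
\sum_{l\ne i}w_l=\sum_{j\ne i}(m_j+x_{ij})f_j .
\end{equation}
Subtraction gives $\sum_jx_{ij}f_j=\sum_{l\ne i}\sigma_{il}\kappa_{il}w_l$. If $f\ge0$ and $Af\ge0$, then $w\ge0$, and hence
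\[
\sigma_i^-\sum_{j\ne i}m_jf_j\le\sum_jx_{ij}f_j\le\sigma_i^+\sum_{j\ne i}m_jf_j .
\]
The choices $f=\mathbf 1$ and $f=u$ prove (b).
\end{proof}

Next we state the first-order conditions. Define
\[
c_i=\frac1E\Big(t+\sum_{l\ne i}\kappa_{il}e_l\Big),\qquad d_i=\max_{j\ne i}v_j\kappa_{ij}.
\]

\begin{lemma}\label{foc}
Every equilibrium has the following properties.

(a) If $i$ attacks $j$, then $v_j\kappa_{ij}=d_i\ge c_i$.

(b) If $a_i<m_i$, then $d_i\le c_i$.

(c) $X>0$, and $v_i>0$ for all $i$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{foc}]
Differentiate $Au=b$ with respect to $x_{ij}$. The vector $A\,\partial u$ has entry $u_j$ in position $i$, entry $v_j$ in position $j$, and zeros elsewhere. Thus
$\partial u_i=G_{ii}u_j+G_{ij}v_j=G_{ii}(1-v_j\kappa_{ij})$.
By \eqref{reward} we also have $r_i=(Ge)_i/E=G_{ii}(1-c_i)$. So \eqref{ru} gives
\begin{equation}\label{derivative}
\frac{\partial r_i}{\partial x_{ij}}=\frac qE\,(r_i-\partial u_i)=\frac{qG_{ii}}{E}\,(v_j\kappa_{ij}-c_i).
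\end{equation}
If $x_{ij}>0$, pool $i$ can withdraw some of this power or move it to another victim. This proves (a). If $a_i<m_i$, it can increase any $x_{ij}$. This proves (b).

If $X=0$, then $d_i=1$ and $c_i=1-m_i/m$, contrary to (b). If $v=0$, then $a_i=m_i$ for all $i$, so $c_i\le d_i=0$ for all $i$. This forces $E=0$, which is excluded. Hence $v_k>0$ for some $k$. Now suppose $v_i=0$. The equation $(Av)_i=m_i-a_i$ shows that $a_i=m_i$ and that every victim $j$ of $i$ has $v_j=0$. Then (a) gives $d_i=0$, although $v_k\kappa_{ik}>0$. This proves (c).
\end{proof}

From now on, $S$ is the set of active pools, $n=|S|$, and $m_S=\sum_{i\in S}m_i$. Let $\hat u_i=\min_{j\ne i}u_j$. The next lemma is our main tool.

\begin{lemma}\label{victim}
In an equilibrium, let pool $i$ be active.

(a) If $j\ne i$ and $u_j=\hat u_i$, then $x_{ij}\ge\sigma_i^+m_j\ge s_im_j>0$.

(b) $e_i\ge\hat u_iE>0$.

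(c) If $i$ and $j$ attack each other, then $u_i+u_j\le1$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{victim}]
Let $k\ne i$ minimize $\kappa_{ik}$. Lemma \ref{rates} gives $x_{ik}\ge\sigma_i^+m_k\ge s_im_k>0$. By Lemma \ref{foc}(a), for all $l\ne i$,
\[
v_k\kappa_{ik}=d_i\ge v_l\kappa_{il}\ge v_l\kappa_{ik}.
\]
Thus $u_k=\hat u_i$. If also $u_j=\hat u_i$, then $v_j=v_k>0$, and the same chain gives $\kappa_{ij}=\kappa_{ik}$. So $j$ is a minimizer too, and (a) follows.

For (b), we have $v_k\kappa_{ik}E\ge c_iE\ge\kappa_{ik}(E-e_i)$, that is, $e_i\ge u_kE$. Here $u_k>0$ because $k$ is attacked.

For (c), note that $d_i\le\kappa_{ik}\le\kappa_{il}\le 1$ for all $l\neq i$. Therefore
\[
d_iE\ge c_iE\ge\kappa_{ij}e_j+d_i(E-e_i-e_j).
\]
Since $d_i=v_j\kappa_{ij}$, this says $v_j(e_i+e_j)\ge e_j$. In the same way, $v_i(e_i+e_j)\ge e_i$. Adding the two and using $e_i>0$ gives $v_i+v_j\ge1$.
\end{proof}

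\begin{corollary}\label{count}
In every equilibrium, $\sum_{i\in S}\hat u_i\le m_S\le1$. The first inequality is strict unless $t=0$ and all pools are active.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{count}]
We have $\sum_{i\in S}e_i\le m_S-X+pX$. So Lemma \ref{victim}(b) gives
\[
\sum_{i\in S}\hat u_i\le\frac{m_S-qX}{m-qX}\le\frac{m_S}{m}\le m_S .
\]
As $qX>0$, the middle inequality is strict unless $m_S=m$.
\end{proof}

\section{One-Attacker Equilibrium}\label{sec:one}

When only one pool is active, Lemma \ref{victim} reduces to a quadratic inequality.

\begin{lemma}\label{one}
If $i$ is the only active pool in an equilibrium, then $X\le\xi_p(m_i)\le m_i/2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{one}]
Here $e_i=m_i-X$ and $E\ge1-qX$. A pool $j\ne i$ with $u_j=\hat u_i$ has $\beta_j\ge s_i$, so $\hat u_i\ge s_i/(1+s_i)=X/(1-m_i+X)$. Lemma \ref{victim}(b) now gives $(m_i-X)(1-m_i+X)\ge X(1-qX)$, which simplifies to
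\[
pX^2+2(1-m_i)X\le m_i(1-m_i).
\]
The positive root of the corresponding equation is $\xi_p(m_i)$.
\end{proof}

\section{Multi-Attacker Equilibrium}\label{sec:many}

Consider an equilibrium with $n\ge2$. Let $u_*=\min_iu_i$, and let $k$ be any pool with $u_k=u_*$. By Lemma \ref{victim}(a), we have $x_{ik}\ge s_im_k$ for every $i\ne k$. In particular $k$ is attacked, and Corollary \ref{count} gives
\begin{equation}\label{umin}
0<u_*\le\frac{m_S}{n}\le\frac1n .
\end{equation}
Now substitute $b_k\ge m_k\sum_{i\ne k}s_i$ and $\ell_k\ge u_*a_k$ into \eqref{balance}, and divide by $m_ku_*$. The result is
\begin{equation}\label{charge}
\sum_{i\in S}\frac{a_i}{\lambda_i}\le1,\qquad\text{where }\ \lambda_k=m_k\ \text{ and }\ \lambda_i=\frac{u_*(1-m_i)}{1-u_*}\ \text{ for }i\ne k .
\end{equation}

\subsection{General Case}

\begin{lemma}\label{general}
Every equilibrium satisfies $X\le\max_{i\in S}m_i\le\alpha$. If $X=\alpha$, then $t=0$, all pools are active, and $m_i=u_i=1/N$ for all $i$.
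\end{lemma}

\begin{proof}[Proof of Lemma \ref{general}]
If $n=1$, Lemma \ref{one} gives the strict inequality. Let $n\ge2$ and $\alpha_S=\max_{i\in S}m_i$. For an active pool $i\ne k$, we get from \eqref{umin}
\begin{equation}\label{chain}
u_*\le\frac{m_S}{n}\le\alpha_S-\frac{\alpha_S-m_i}{n}\le\alpha_S-u_*(\alpha_S-m_i).
\end{equation}
The outer inequality is equivalent to $\lambda_i\le\alpha_S$. If $k$ is active, then $\lambda_k\le\alpha_S$ as well. Hence \eqref{charge} gives $X\le\alpha_S$.

Suppose $X=\alpha$. Then $\lambda_i=\alpha_S=\alpha$ for every active $i$, so \eqref{chain} is a chain of equalities for every active $i\ne k$. By Corollary \ref{count}, the first equality forces $t=0$, $n=N$, and $\hat u_j=u_*=1/N$ for all $j$. The second says that all pools other than $i$ have power $\alpha$. If $N\ge3$, there are two choices of $i$, so all powers are equal. If $N=2$, then $u_1=u_2=1/2$, so $\alpha=X=1/2$ by \eqref{ru}. In both cases $X=1/N=u_*$, and \eqref{ru} shows that every loss rate is $1/N$.
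\end{proof}

\subsection{Symmetric Case}

The case of equality in Lemma \ref{general} does occur.

\begin{lemma}\label{symmetric}
If $t=0$ and $m_i=1/N$ for all $i$, then the game has exactly one equilibrium. It is given by $x_{ij}=1/(N^2(N-1))$ for all $i\neq j$, and it has $X=1/N$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{symmetric}]
Here $\alpha=1/N$. The stated profile is $x_{ij}=s\alpha$ with $s=\alpha^2/(1-\alpha)$, and it gives every pool the reward $1$. Let pool $1$ deviate arbitrarily, and let $X<1$ be the new total. For $i\ne1$ we have $\ell_i=s(X-\alpha u_i)$, so \eqref{balance} gives
\[
u_i=\varphi(b_i),\qquad \varphi(z)=\frac{z+sX}{z+(1+s)\alpha}.
\]
The function $\varphi$ is concave because $sX\le s\le(1+s)\alpha$. Since $b_1=\alpha^2$, the mean of $b_i$ over $i\ne1$ is $\bar b=\alpha(X-\alpha^2)/(1-\alpha)$. Also,
\[
\varphi(\bar b)\le X\iff(X-\alpha^2)(1-X)\le X(1-\alpha)^2\iff(X-\alpha)^2\ge0 .
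\]
By Jensen's inequality, the mean of $u_i$ over $i\ne1$ is at most $X$. So \eqref{ru} gives $u_1\ge X$ and $r_1\le1$. The profile is therefore an equilibrium.

Now take any equilibrium. We claim that $X\ge\alpha$. This is clear if some $a_i=m_i$. Otherwise Lemma \ref{foc} gives $0<\kappa_{il}\le c_i/v_l$ for all $l\ne i$. Put $g_l=e_l/v_l$. The definition of $c_i$ with $t=0$ yields $E\le\sum_{l\ne i}g_l$. As $E=\sum_lv_lg_l$, this means $g_i\le\sum_lu_lg_l$. Choosing $i$ with the largest $g_i$, which is positive, gives $\sum_lu_l\ge1$. The claim follows from \eqref{ru}.

By Lemma \ref{general}, we now have $X=\alpha$, all pools are active, and $u_i=\alpha$ for all $i$. Lemma \ref{victim} gives $x_{ij}\ge s_im_j$ for all $j\ne i$, and $e_i\ge\alpha E$ for all $i$. Summing over $j$ and over $i$ respectively shows that these are equalities. Together with \eqref{balance}, we obtain
\[
a_i-pb_i=\alpha(1-E),\qquad \alpha a_i+(1-\alpha)b_i=\alpha^2 .
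\]
This system is nonsingular and does not depend on $i$. Hence $a_i=X/N=\alpha^2$, and $x_{ij}=s\alpha$.
\end{proof}

\subsection{Majority Case}

When one pool holds at least half of the pooled power, Lemma \ref{general} can be sharpened.

\begin{lemma}\label{majority}
If $\alpha\ge1/2$, every equilibrium with $n\ge2$ satisfies $X\le\sqrt{\alpha(1-\alpha)}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{majority}]
Put $\gamma=1-\alpha\le\alpha$, and suppose $X^2>\alpha\gamma$. Then $X>\gamma\ge m_i$ for all $i\ne1$. By Lemma \ref{general}, pool $1$ is active and $X\le\alpha$. When $n=2$, we label the other active pool $2$. In that case the remark after \eqref{kv} gives $\sigma_{21}=\beta_1$ and $\sigma_{12}=\beta_2$.

\medskip\noindent\emph{Step 1: $u_1=u_*$.} Suppose not, so that $k\ne1$ in \eqref{charge}.

Let $n\ge3$, and put $Z=X-a_1\le\gamma$. By \eqref{umin}, we have $\lambda_1\le\gamma/2$ and $\lambda_i\le1/2$ for all $i\neq 1$. So \eqref{charge} gives $a_1/\gamma+Z\le1/2$, and
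\[
X\le\gamma/2+\alpha Z\le\gamma\,(1/2+\alpha).
\]
The function $(1-\alpha)(1/2+\alpha)^2$ decreases on $[1/2,1]$ from the value $1/2$. Hence $X^2\le\gamma/2\le\alpha\gamma$, a contradiction.

Let $n=2$. If $k=2$, then $\lambda_1,\lambda_2\le\gamma$, which gives the contradiction $X\le\gamma$. If $k$ is passive, Lemma \ref{victim}(a) gives $\beta_k\ge\sigma_1^++\sigma_2^+$. On the other hand $\beta_1\le\sigma_2^+$, and Lemma \ref{rates}(b) gives $\ell_1\le\sigma_1^+(X-\alpha u_1)\le\sigma_1^+\alpha v_1$. So $u_1\le\beta_kv_1$ by \eqref{balance}. This means $v_1\ge1/(1+\beta_k)=v_k$, again a contradiction.

\medskip\noindent\emph{Step 2: $u_1+u_j\le1$ for all $j$.} Let $j$ have the largest loss rate, and choose $j$ active if possible. Suppose $u_1+u_j>1$. Since $u_1\le1/2$, we have $u_j>u_1$.

Pool $j$ is either passive or, by Step 1 and Lemma \ref{victim}(a), attacks pool $1$. Either way $\ell_j<m_ju_j$. So \eqref{balance} shows that $j$ is attacked. There are three cases.

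(i) \emph{Pool $1$ is the only attacker of $j$.} If $j$ is active, Lemma \ref{victim}(c) gives a contradiction. If $j$ is passive, then $\kappa_{1j}=1/(1+\beta_j)=v_j$. By \eqref{kv}, we get $v_j^2=d_1\ge v_l^2$ for all $l\ne1$, so $u_j=\hat u_1$. Any other active pool $i$ has $\hat u_i=u_1$, and Corollary \ref{count} gives the contradiction $u_j+u_1\le1$.

(ii) \emph{Some $i\ne1$ attacks $j$, and $n\ge3$.} Then $u_1\le1/3$, and
\[
v_j\ge v_j\kappa_{ij}=d_i\ge v_1\kappa_{i1}\ge v_1^2\ge4/9>u_1,
\]
a contradiction.

(iii) \emph{Pool $2$ attacks $j$, and $n=2$.} Then $j$ is passive. If $i$ attacks $j$, then $v_j\kappa_{ij}\ge v_l\kappa_{il}\ge v_j\kappa_{il}$ for all $l\ne i$, so $\sigma_{ij}=\sigma_i^-$. Lemma \ref{rates}(a) therefore gives $\beta_j\le\sigma_1^-+\sigma_2^-$. On the other hand $\beta_2\ge\sigma_1^-$, and $\ell_2\ge\sigma_2^-(X-m_2u_2)\ge\sigma_2^-m_2v_2$. So $u_2\ge\beta_jv_2$ by \eqref{balance}, that is, $v_2\le1/(1+\beta_j)=v_j$. The active pool $2$ thus has the largest loss rate, contrary to the choice of $j$.

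\medskip\noindent\emph{Step 3: the contradiction.} Let $W=\sum_{l\ne1}m_lu_l$. By Step 2, $W\le\gamma(1-u_1)$. Step 2 also gives $v_l\ge u_1$, so \eqref{balance} yields $m_lu_l\ge u_1(b_l+x_{l1})$ for $l\neq1$. Summing gives $W\ge u_1X$. The two bounds on $W$ imply $u_1\le\gamma/(\gamma+X)$. Therefore
\[
X=\alpha u_1+W\le\gamma+(\alpha-\gamma)u_1\le\frac{\gamma(\alpha+X)}{\gamma+X},
\]
which is equivalent to $X^2\le\alpha\gamma$.
\end{proof}

\section{Pure Price of Anarchy}\label{sec:ppoa}

We now assemble the main theorem. The function $F_p$ is defined in \eqref{F}.

\begin{theorem}\label{main}
Let $N\ge2$, $t\ge0$ and $p\in[0,1)$. Every pure Nash equilibrium satisfies $X\le F_p(\alpha)$. Thus every game with a pure equilibrium has
\[
\PPoA\le\frac1{1-(1-p)F_p(\alpha)} .
\]
For $\alpha\le1/2$, an equilibrium has $X=F_p(\alpha)$ if and only if $t=0$ and all pools are equal. For $\alpha\ge1/2$, the bound is attained by two pools with $t=0$.
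\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
For $\alpha\le1/2$, apply Lemmas \ref{general} and \ref{symmetric}. Let $\alpha\ge1/2$. Lemma \ref{majority} covers $n\ge2$. If only pool $1$ is active, Lemma \ref{one} gives $X\le\xi_p(\alpha)$. If only some other pool is active, then $X\le1-\alpha\le\sqrt{\alpha(1-\alpha)}$.

For tightness, take two pools with powers $\alpha\ge 1-\alpha$, and $t=0$. Wang and Chen \cite[Lemmas 5.1 and 6.2]{wc} computed the equilibrium of this game; the case $p=0$ is due to \cite{as}. If $1-\alpha>q^2\alpha/4$, it has $X=\sqrt{\alpha(1-\alpha)}$. Otherwise only the larger pool attacks, and $X$ is the positive root $\xi_p(\alpha)$ of $pX^2+2(1-\alpha)X=\alpha(1-\alpha)$. Substituting $\sqrt{\alpha(1-\alpha)}$ into this quadratic shows that it exceeds $\xi_p(\alpha)$ exactly when $1-\alpha>q^2\alpha/4$. So $X=F_p(\alpha)$ in both cases.
\end{proof}

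We have $F_p(\alpha)\le1/2$, with equality only at $\alpha=1/2$. Together with $X>0$, this gives the following corollary.

\begin{corollary}
For every $N\geq 2$, each game with a pure equilibrium has $1<\PPoA\le2/(1+p)$. For an integer $K\ge2$, the largest $\PPoA$ among such games with $\alpha\le1/K$ is exactly $K/(K-1+p)$.
\end{corollary}

The largest pool also controls the infiltrating power from below.

\begin{theorem}\label{lower}
Every pure Nash equilibrium satisfies $X\ge\mu(1-\alpha)/(2-\mu)$. If $t=p=0$, then $X\ge\alpha/2$, and for every $\alpha\in(0,1)$ some such game has an equilibrium with $X=\alpha/2$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $\gamma=1-\alpha$. The first bound equals $\alpha\gamma/(2m-\alpha)$, which is at most $\alpha/2$. So for both bounds we may assume $X<\alpha/2$. Then $a_1<m_1$, and $v_l\kappa_{1l}\le c_1$ for all $l\ne1$.

Let $V=\sum_{l\ne1}m_lv_l$ and $T=t+p\gamma$. We have $V>0$ and $V\ge\gamma-X$. We apply the first identity in \eqref{identity} twice, with $i=1$. For $f=v$ we have $w_l\le(m_l+b_l)v_l$, so $V\le c_1(\gamma+X)$. For $f=\mathbf 1-qu$ we have $w_l\ge e_l$, so $c_1E\le T+qV$. Eliminating $c_1$ and using $E=\alpha+T+q\gamma-qX$, we get
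\[
V(\alpha+T-2qX)\le T(\gamma+X).
\]
The bracket on the left is positive. For $t=p=0$ the right side is $0$, a contradiction. In general, replacing $V$ by $\gamma-X$ gives
\[
\alpha\gamma\le X(\alpha+2q\gamma+2T)-2qX^2\le X(2m-\alpha).
\]

For tightness, let $t=p=0$ and split the power $\gamma$ into equal passive pools of size $\epsilon\le\alpha$. Let pool $1$ send $s\epsilon$ into each of them, where $s=\alpha/(2\gamma)$. Then $X=\alpha/2$.

If pool $1$ uses any strategy of total power $a$, the other pools together earn
\[
\sum_{j\ne1}\frac{\epsilon^2}{(\epsilon+x_{1j})(1-a)}\ge\frac{\gamma^2}{(\gamma+a)(1-a)},
\]
with equality for an even split. The right side is smallest at $a=\alpha/2$. Since $\sum_im_ir_i=1$, pool $1$ is playing a best response.

Now let a small pool $i$ use any strategy. Every small pool has loss rate at least $s/(1+s)$, and $u_1\ge\ell_1/(\alpha+b_1)\ge s/(4+4s)$. So $v_j\kappa_{ij}\le1-s/(4+4s)$ for all $j\ne i$. Meanwhile,
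\[
1-c_i=\frac{r_i}{G_{ii}}\le\frac{m_i+b_i}{E}\le\frac{(1+s)\epsilon}{1-\alpha/2-\epsilon}.
\]
For small $\epsilon$, all the derivatives \eqref{derivative} are therefore negative on the whole strategy set of pool $i$. Its best response is to stay passive.
\end{proof}

\section{Mixed and Correlated Equilibrium}\label{sec:cce}

A distribution over strategy profiles is a \emph{coarse correlated equilibrium} if no pool can raise its expected reward by switching to a fixed strategy. This class contains all correlated and mixed Nash equilibria. It is nonempty whenever $t>0$ or $p>0$: the rewards are then continuous on compact strategy sets, so a mixed equilibrium exists \cite{glicksberg}. The first-order conditions need not hold at the realized profiles, so we argue differently, using only the deviation to honest mining.

\begin{theorem}\label{cce}
Let $N\ge2$, $t\ge0$ and $p\in[0,1)$. Consider a distribution over profiles under which no pool $i$ can raise $\mathbb E[r_i]$ by more than $\varepsilon\ge0$ by always being passive. Then $\bar X=\mathbb E[X]$ satisfies
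\[
\bar X\Big(\frac{\bar X}{1+\bar X}-\mu\Big)\le\frac{\varepsilon m}{1-p}.
\]
In particular, every coarse correlated equilibrium has $\bar X\le\mu/(1-\mu)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{cce}]
For $\beta\ge0$ and $z>0$, let
\[
\psi(\beta,z)=\frac pz+\frac q{(1+\beta)z}.
\]
This function decreases in $z$. It is jointly convex, because $1/z$ and $1/((1+\beta)z)$ are log-convex.

If pool $i$ becomes passive, its loss rate becomes $\beta_i/(1+\beta_i)$, and the effective power of the system becomes $E+qa_i>0$. Its reward is then
\[
\psi(\beta_i,E+qa_i)\ge\psi\big(\beta_i,E+q\alpha\,a_i/m_i\big).
\]
Draw $i$ with probability $m_i$, independently of the profile. Then $\beta_i$ and $a_i/m_i$ both have mean $\bar X$. Put $\bar E=m-q\bar X$ and $y=\bar X/(1+\bar X)$. The hypothesis and Jensen's inequality give
\[
\varepsilon+\mathbb E\Big[\sum_im_ir_i\Big]\ge\psi(\bar X,\bar E+q\alpha\bar X)=\frac{1-qy}{\bar E+q\alpha\bar X}.
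\]

Let $\rho=1-t/\bar E$ if $t>0$, and $\rho=1$ if $t=0$. Whenever $E>0$, we have $\sum_im_ir_i=1-t/E$, which is concave in $E$. Hence $\mathbb E[\sum_im_ir_i]\le\rho$. Moreover, $\rho\bar E=1-q\bar X$, $\rho\le1/m$, and $\bar E+q\alpha\bar X\le m$. It follows that
\[
1-qy\le(\rho+\varepsilon)(\bar E+q\alpha\bar X)\le1-q\bar X+q\mu\bar X+\varepsilon m .
\]
Since $\bar X-y=\bar Xy$, this is the claimed inequality.
\end{proof}

For $\mu<1/2$, the price of anarchy $1/(1-q\bar X)$ of coarse correlated equilibria is thus at most $(1-\mu)/(1-(2-p)\mu)$. This is at most $2/(1+p)$ when $\mu\le1/3$. For $K$ equal pools with $t=0$, the theorem gives $\bar X\le1/(K-1)$, while the pure equilibrium has $X=1/K$. So the bound is asymptotically tight as $\mu\to0$.

The theorem also applies to the empirical distribution of repeated play. If every pool has vanishing average regret, the time average of $X$ has upper limit at most $\mu/(1-\mu)$. Finally, Theorems \ref{lower} and \ref{cce} together show that $\mu/4\le X\le2\mu$ in every pure equilibrium of a game with $\alpha\le1/2$, whatever the values of $N$, $t$ and $p$.

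\section{Conclusion}

In every pure equilibrium of the $N$-player miner's dilemma with betrayal, all pools together infiltrate with no more power than the largest pool owns. When no pool exceeds $1/K$ of the pooled power, $K$ equal pools are the worst case. When one pool holds a given majority share, a single rival is the worst case. Mixed and coarse correlated equilibria obey a bound that is asymptotically the same for small pools.

Several questions are not settled here. We have not found the exact worst case for a given $\alpha<1/2$ that is not the reciprocal of an integer, or for a given $t>0$. The exact price of anarchy of coarse correlated equilibria and the uniqueness of pure equilibria for unequal pools also remain to be determined.

\end{document}
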